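\documentclass[12pt]{article}
\usepackage{amsmath,amsfonts,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem*{remark}{Remark}

\begin{document}

\title{\bf Existence, Uniqueness and Consistency for the Log-concave Distribution Function MLE: A Correction and Short Proofs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We revisit the maximum likelihood estimator of a log-concave distribution function under mixed-case interval censoring. Chu, Ling and Yuan (2024) state that it exists, is unique and is consistent. The uniqueness statement is false: three current status observations can give a continuum of maximizers. We prove existence for every dataset, describe the set of maximizers exactly, and show that uniqueness holds for almost every position of the endpoints. In particular, it holds with probability one when the inspection times have a joint density. We then prove the consistency theorem in full, for every choice of maximizer and under a weaker assumption, by rounding the estimator and applying Markov's inequality.
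\end{abstract}

\section{Introduction}
When subjects are examined only at occasional visits, the time of an event is recorded as an interval between two visits. Such data are common in medical follow-up \citep{sun2006}.

Consider $n$ subjects with independent positive event times $X_i$ and common distribution function $F_0$. Subject $i$ is examined $K_i\ge1$ times, at $0<T_{i1}<\dots<T_{iK_i}<\infty$. Put $T_{i0}:=0$ and $T_{i,K_i+1}:=\infty$. We learn only which interval $(L_i,R_i]=(T_{i,J_i-1},T_{iJ_i}]$ contains $X_i$. This is the mixed-case model, and $K_i\equiv1$ gives current status data.

Without shape constraints, the maximum likelihood estimator (MLE) goes back to \citet{turnbull1976}. Its consistency in the mixed-case model was proved by \citet{schick2000}, and again by \citet{vaart2000} through preservation theorems for Glivenko--Cantelli classes. \citet{dumbgen2006} treated concave and unimodal distribution functions, and \citet{dumbgen2014} treated log-concave densities.

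\citet{chu2024} assume only that $\log F_0$ is concave, and state two theorems about the resulting log-concave MLE. Their Theorem 1 asserts that it exists and is unique for every dataset. Their Theorem 2 asserts consistency, which they obtain by citing Theorem 3 of \citet{dumbgen2006}.

In this article, we look for short, self-contained proofs of these statements. \emph{The first theorem cannot be proved at full strength, because its uniqueness assertion is false} (Example \ref{ex}). We know of no earlier counterexample or correction. We prove the following.
\begin{enumerate}[(I)]
\item A maximizer always exists. For every ordering of the endpoints, ties included, it is unique outside a Lebesgue-null set of their positions (Theorem \ref{thm:unique}). Two conditions on the ordering alone remove the exceptional set (Proposition \ref{prop:ties}).
\item Every choice of maximizer is consistent, with an explicit exponential bound (Theorem \ref{thm:consistent}). This contains Theorem 2 of \citet{chu2024}.
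\end{enumerate}

The proof of Theorem \ref{thm:unique} compares two coordinates of the gradient of the log-likelihood. It needs no Hessian and no analysis of knots, and its one outside ingredient is Rademacher's theorem. The strategy of differentiating the maximized log-likelihood with respect to the data was used by \citet{wang2026} to prove almost sure uniqueness for Gaussian mixtures. See also \citet{cox2020} for general criteria and \citet{milgrom2002} for the envelope identity. The proof of Theorem \ref{thm:consistent} uses no empirical process theory. It is an elementary instance of the classical method of dominating the likelihood by finitely many functions \citep{wald1949,wong1995}.

Section \ref{sect:est} contains the counterexample and the statements, and Section \ref{sect:disc} discusses their consequences. The proofs are collected in the appendix.

\section{Estimation under the log-concavity constraint}\label{sect:est}
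We list the intervals with repetition, so no weights are needed. In terms of $\phi=\log F$, the log-likelihood is
\[
l(\phi)=\sum_{i=1}^n\log\big(e^{\phi(R_i)}-e^{\phi(L_i)}\big),
\qquad \phi(0):=-\infty,\quad \phi(\infty):=0,
\]
with $\log0:=-\infty$. The unknown is the vector of values of $\phi$ at the positive finite endpoints. We call it \emph{admissible} if its entries lie in $[-\infty,0]$ and are nondecreasing, and the slopes between consecutive finite entries are nonincreasing. These are constraints (1) and (2) of \citet{chu2024}, with the value $-\infty$ allowed as in their proof. A \emph{maximizer} is an admissible vector at which $l$ is largest.

\begin{example}[Failure of uniqueness]\label{ex}
Let $n\ge3$, and let the data consist of $(0,1]$, $(0,3]$ and $n-2$ copies of $(2,\infty)$. The concavity constraint is $F(1)F(3)\le F(2)^2$, so the likelihood satisfies
\[
F(1)F(3)\{1-F(2)\}^{n-2}\le F(2)^2\{1-F(2)\}^{n-2}\le (2/n)^2(1-2/n)^{n-2}.
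\]
For every $\theta\in(1,n/2]$, both inequalities are equalities for the log-concave distribution function
\[
F_\theta(t):=\min\{1,(2/n)\theta^{\,t-2}\}\,\mathbf 1(t\ge1).
\]
For instance, when $n=3$, the values
\[
\big(F(1),F(2),F(3)\big)=\big(\tfrac49,\tfrac23,1\big)\quad\text{and}\quad\big(\tfrac12,\tfrac23,\tfrac89\big)
\]
both attain the maximal likelihood $4/27$. With these inspection times, the dataset has positive probability under any exponential $F_0$.
\end{example}

\begin{remark}
An observation with $F(L_i)=0$ contributes the linear term $\phi(R_i)$, to which strict concavity does not apply. The proof in \citet{chu2024} replaces the values $-\infty$ by a finite constant and asserts that maximizers remain maximizers. This step fails. In Example \ref{ex}, setting $F(L_i)=\varepsilon>0$ in the first two terms turns $F_\theta(1)F_\theta(3)$ into $\{F_\theta(1)-\varepsilon\}\{F_\theta(3)-\varepsilon\}$, which depends on $\theta$.
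\end{remark}

We now separate the linear part of $l$ from the rest. Let $\tau_1:=\min_iR_i$. An endpoint below $\tau_1$ occurs only as a left endpoint. Setting $\phi=-\infty$ at all such points preserves admissibility, and it strictly increases a finite log-likelihood unless nothing is changed. As in \citet{chu2024}, we therefore fix these values at $-\infty$. If $\tau_1=\infty$, this determines the unique maximizer, so assume $\tau_1<\infty$.

Let $\tau_1<\dots<\tau_m$ be the distinct endpoints in $[\tau_1,\infty)$, and let $\tau_{m+1}:=\infty$. A finite log-likelihood requires $\phi(\tau_1)>-\infty$, so we can take as coordinates the increments
\[
s_j:=\phi(\tau_{j+1})-\phi(\tau_j),\qquad j=1,\dots,m.
\]
Put $\delta_j:=\tau_{j+1}-\tau_j$ for $j<m$ and $\delta_m:=\tau_1$. The last choice serves only to make $\tau\mapsto\delta$ an invertible linear map, with $\delta$ ranging over $(0,\infty)^m$. Admissibility means that $s$ lies in the closed convex cone
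\[
\mathcal K_\delta:=\{s\in[0,\infty)^m: s_1/\delta_1\ge\dots\ge s_{m-1}/\delta_{m-1}\}.
\]
Define
\[
c_j:=\#\{i:R_i\le\tau_j\}\ge1,\qquad \mathcal I:=\{i:L_i\ge\tau_1\}.
\]
For $i\in\mathcal I$, define the \emph{block} of consecutive indices $B_i:=\{j:L_i\le\tau_j<R_i\}$, and write $s(B_i):=\sum_{j\in B_i}s_j$. Let $h(u):=\log(1-e^{-u})$. On $(0,\infty)$ this function is negative and strictly concave, with $h'(u)=1/(e^u-1)>0$. Since $\log(e^x-e^y)=x+h(x-y)$ and $\phi(\tau_j)=-(s_j+\dots+s_m)$,
\begin{equation}\label{eq:l}
l(s)=-c^\top s+\sum_{i\in\mathcal I}h\big(s(B_i)\big).
\end{equation}
We call $m$, $c$ and the list of blocks the \emph{pattern} of the data. It depends only on the ordering of the endpoints, ties included. Thus the pattern determines the objective function, and the positions $\tau_j$ determine the cone.

\begin{lemma}\label{lem:set}
Let $s$ be a maximizer, let $s'\in\mathcal K_\delta$, and put $D:=s-s'$. Then $s'$ is a maximizer if and only if
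\begin{equation}\label{eq:D}
D(B_i)=0\ \text{ for all } i\in\mathcal I,\qquad\text{and}\qquad c^\top D=0.
\end{equation}
\end{lemma}
\begin{proof}
Given in Appendix \ref{sect:proofs}.
\end{proof}

\begin{theorem}\label{thm:unique}
A maximizer exists for every dataset. For each pattern, it is unique for Lebesgue-almost every $(\tau_1,\dots,\tau_m)$. In particular, it is unique with probability one if, given $K_1,\dots,K_n$, the inspection times have a joint Lebesgue density.
\end{theorem}
\begin{proof}
Given in Appendix \ref{sect:proofs}.
\end{proof}

By Example \ref{ex}, ``almost every'' cannot be replaced by ``every''. The next result complements Theorem \ref{thm:unique} when inspection times lie on a grid. Its part (ii) is what the knot argument of \citet{dumbgen2006}, as used by \citet{chu2024}, gives once the linear terms are set aside.

\begin{proposition}\label{prop:ties}
Whatever the positions of the endpoints, the maximizer is unique under either of the following conditions:
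\begin{enumerate}[(i)]
\item each of $\tau_2,\dots,\tau_m$ is the left endpoint of some observation;
\item each right endpoint among $\tau_2,\dots,\tau_m$ equals $R_i$ for some $i\in\mathcal I$.
\end{enumerate}
\end{proposition}
\begin{proof}
Given in Appendix \ref{sect:proofs}.
\end{proof}

For example, (ii) holds when all subjects have the same first inspection time and at least one event has occurred by then.

We turn to consistency. Choose a maximizer $\hat\phi$ by any rule. Let $\hat F:[0,\infty]\to[0,1]$ be any nondecreasing function that equals $e^{\hat\phi}$ at $0$, at $\infty$ and at the observed endpoints. The log-linear interpolation of \citet{chu2024}, continued monotonically beyond $\tau_m$, is one choice. As in that paper, the $K_i$ and $T_{ij}$ are now nonrandom and may depend on $n$. Define the probability measure $M_n$ and the number $S_n$ by
\[
M_n(A):=\frac1n\sum_{i=1}^n\frac1{K_i}\sum_{j=1}^{K_i}\mathbf 1(T_{ij}\in A),
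\qquad S_n:=\sum_{i=1}^n\sqrt{K_i+1},
\]
and write $\|f\|_n:=\int|f|\,dM_n$.

\begin{theorem}\label{thm:consistent}
Let $F_0$ be log-concave. For every $\varepsilon>0$ and every integer $k\ge1$,
\begin{equation}\label{eq:bound}
P\Big(\|\hat F-F_0\|_n\ge\varepsilon+\frac1k\Big)\le\exp\Big(2k\log S_n+\frac{S_n}{\sqrt k}-\frac{n\varepsilon^2}2\Big).
\end{equation}
If $S_n=O(n)$, then $\|\hat F-F_0\|_n\to0$ in probability, and
\[
\hat F(x)\le F_0(y)+o_p(1),\qquad \hat F(y)\ge F_0(x)+o_p(1)
\]
whenever $0\le x\le y\le\infty$ and $\liminf_n M_n([x,y])>0$.
\end{theorem}
\begin{proof}
Given in Appendix \ref{sect:proofs}.
\end{proof}

\citet{chu2024} assume that $\sum_iK_i^\gamma=O(n)$ for some $\gamma\in(1/2,1]$. Since $\sqrt{K_i+1}\le\sqrt2\,K_i^\gamma$ for $\gamma\ge1/2$, Theorem \ref{thm:consistent} covers that range and also the endpoint $\gamma=1/2$.

\section{Discussion}\label{sect:disc}
The failure of uniqueness does not affect the consistency of the log-concave MLE, and it has probability zero when the inspection times have a joint density. It can occur when the times are rounded. In that case Lemma \ref{lem:set} describes all maximizers by linear constraints once one is known, so uniqueness can be checked by linear programming.

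Two questions are not addressed here. Proposition \ref{prop:ties} gives only sufficient conditions, and we have not characterized the patterns whose exceptional set is empty. Also, the proof of \eqref{eq:bound} uses log-concavity only to ensure that $\hat F$ has likelihood at least that of $F_0$. It therefore applies to other shape constraints too, but it does not measure the gain from imposing one.

\appendix
\section{Appendix: Proofs of the results in Section \ref{sect:est}}\label{sect:proofs}

\begin{proof}[Proof of Lemma \ref{lem:set}]
By \eqref{eq:l}, condition \eqref{eq:D} implies $l(s')=l(s)$. Conversely, let both be maximizers. Their common value is finite, because $\delta\in\mathcal K_\delta$ and $l(\delta)>-\infty$. If $s(B_i)\ne s'(B_i)$ for some $i$, strict concavity of $h$ gives a larger value at $(s+s')/2\in\mathcal K_\delta$. Hence all $D(B_i)$ vanish, and then $l(s)=l(s')$ gives $c^\top D=0$.
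\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:unique}]
\emph{Existence.} The function $l:\mathcal K_\delta\to[-\infty,0]$ is continuous, is finite at $s=\delta$, and satisfies $l(s)\le-\sum_js_j$. So it attains a finite maximum $V(\delta)\le0$. We fix the pattern and regard $V$ as a function on $(0,\infty)^m$.

\medskip
\emph{The maximizer is unique wherever $V$ is differentiable.} At a maximizer $s$, all $s(B_i)$ are positive, and the gradient $g$ of \eqref{eq:l} has coordinates
\begin{equation}\label{eq:g}
g_j=-c_j+\sum_{i\in\mathcal I:\,j\in B_i}h'\big(s(B_i)\big).
\end{equation}
By \eqref{eq:D}, $g$ is the same at all maximizers. Multiplying $s_j$ and $\delta_j$ by the same positive factor preserves the constraints. Hence, with $e_j$ the $j$th unit vector,
\[
V(\delta+t\delta_je_j)\ge l(s+ts_je_j)\qquad(|t|<1),
\]
with equality at $t=0$. If $V$ is differentiable at $\delta$, it follows that $g_js_j=\delta_j\,\partial_jV(\delta)$ for every maximizer $s$. The difference $D$ of two maximizers therefore satisfies $g_jD_j=0$ for all $j$.

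Suppose $D\ne0$. Since $c^\top D=0$ and all $c_j>0$, at least two entries of $D$ are nonzero. Let $a<b$ be the indices of the last two, so that $g_a=g_b=0$. Every block $B_i$ that contains $b$ also contains $a$, for otherwise $D(B_i)=D_b\ne0$. In particular, no block starts at $b$, so $\tau_b$ is not a left endpoint. It is then a right endpoint, which gives $c_b>c_a$. As $h'>0$, \eqref{eq:g} now yields $g_b<g_a$, a contradiction.

\medskip
\emph{$V$ is differentiable almost everywhere.} Let $s$ be a maximizer for $\delta$, and suppose that $\lambda^{-1}\le\delta'_j/\delta_j\le\lambda$ for all $j$, where $\lambda\ge1$. The vector $u$ with $u_j:=\lambda s_j\delta_j'/\delta_j$ lies in $\mathcal K_{\delta'}$, and $s_j\le u_j\le\lambda^2s_j$. Since $h$ is increasing and negative, \eqref{eq:l} gives
\[
V(\delta')\ge l(u)\ge\lambda^2l(s)=\lambda^2V(\delta).
\]
The same holds with $\delta$ and $\delta'$ exchanged. So either $V\equiv0$, or $\log(-V)$ is a Lipschitz function of $(\log\delta_j)_{j=1}^m$. Rademacher's theorem states that a Lipschitz function on $\mathbb R^m$ is differentiable almost everywhere \citep[Theorem 9.60]{rockafellar1998}. Thus the maximizer is unique for almost every $\delta$, or equivalently for almost every $\tau$.

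\medskip
Finally, given $K_1,\dots,K_n$, there are finitely many patterns, and finitely many ways to select $(\tau_1,\dots,\tau_m)$ as distinct coordinates of $(T_{ij})$. Each fixed selection has a density, so with probability one it avoids all the exceptional null sets.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:ties}]
Let $s\ne s'$ be maximizers and put $D:=s-s'$. By \eqref{eq:D}, $D$ has entries of both signs. If $b$ is the index of its last nonzero entry, then $b\ge2$ and no block starts at $b$. This contradicts (i).

Now assume (ii). Exchanging $s$ and $s'$ if necessary, let the first nonzero entry of $D$ be positive. Let $r\in\{2,\dots,m\}$ be the first index with $D_{r-1}>0\ge D_r$. No block ends at $r-1$, since $D$ would have a positive sum over it. By (ii), $\tau_r$ therefore occurs only as a left endpoint. We have $s_{r-1}>s'_{r-1}\ge0$ and, if $r<m$,
\[
\frac{s_{r-1}}{\delta_{r-1}}>\frac{s'_{r-1}}{\delta_{r-1}}\ge\frac{s'_r}{\delta_r}\ge\frac{s_r}{\delta_r}.
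\]
So a small amount can be moved from $s_{r-1}$ to $s_r$ without leaving $\mathcal K_\delta$. This lowers $\phi(\tau_r)$ and changes no other value of $\phi$. It thus increases $l$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:consistent}]
Write $p_{ij}(F):=F(T_{ij})-F(T_{i,j-1})$ for $1\le j\le K_i+1$. Let $\mathcal G$ be the set of nondecreasing functions from the set of inspection times to $\{0,1/k,\dots,1\}$, extended by $G(0):=0$ and $G(\infty):=1$. Such a function is determined by the number of inspection times at which it is at least $r/k$, for $r=1,\dots,k$. Hence
\[
|\mathcal G|\le\Big(1+\sum_iK_i\Big)^k\le S_n^{2k}.
\]
For $G\in\mathcal G$, put
\[
Z(G):=\prod_{i=1}^n\left(\frac{p_{iJ_i}(G)+1/k}{p_{iJ_i}(F_0)}\right)^{1/2},
\]
where the denominators are positive almost surely. The rounded estimator $\hat G:=\lfloor k\hat F\rfloor/k$ belongs to $\mathcal G$, and it satisfies $\|\hat F-\hat G\|_n\le1/k$ and $p_{ij}(\hat F)\le p_{ij}(\hat G)+1/k$. Since $\log F_0$ is admissible, $\hat F$ has likelihood at least that of $F_0$. Therefore $Z(\hat G)\ge1$, and a union bound and Markov's inequality give
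\begin{equation}\label{eq:union}
P\Big(\|\hat F-F_0\|_n\ge\varepsilon+\frac1k\Big)\le\sum_{G\in\mathcal G:\,\|G-F_0\|_n\ge\varepsilon}E\,Z(G).
\end{equation}

Fix $G$ in this sum and a subject $i$. Consider the probability vectors $p_j:=p_{ij}(G)$ and $q_j:=p_{ij}(F_0)$. Put $\rho:=\sum_j\sqrt{p_jq_j}$ and $d_i:=\max_j|G(T_{ij})-F_0(T_{ij})|$. By the Cauchy--Schwarz inequality,
\[
2d_i\le\sum_j|p_j-q_j|=\sum_j\big|\sqrt{p_j}-\sqrt{q_j}\big|\big(\sqrt{p_j}+\sqrt{q_j}\big)\le2\sqrt{1-\rho^2},
\]
so $\rho\le1-d_i^2/2$. The $i$th factor of $Z(G)$ thus has expectation
\[
\sum_j\sqrt{(p_j+1/k)q_j}\le\rho+\sum_j\sqrt{q_j/k}\le1-\frac{d_i^2}2+\sqrt{\frac{K_i+1}k}.
\]
The factors are independent, and $\sum_id_i^2\ge n\varepsilon^2$ because $n^{-1}\sum_id_i\ge\|G-F_0\|_n\ge\varepsilon$. Using $1+z\le e^z$, we obtain
\[
E\,Z(G)\le\exp\big(S_n/\sqrt k-n\varepsilon^2/2\big).
\]
Together with \eqref{eq:union} and the bound on $|\mathcal G|$, this proves \eqref{eq:bound}.

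If $S_n=O(n)$, take $k=\lceil\sqrt n\,\rceil$. The exponent in \eqref{eq:bound} is $-n\varepsilon^2/2+O(n^{3/4})$, so $\|\hat F-F_0\|_n\to0$ in probability. Lastly, by monotonicity, both $\hat F(x)-F_0(y)$ and $F_0(x)-\hat F(y)$ are at most $|\hat F(t)-F_0(t)|$ for every $t\in[x,y]$. Both are therefore at most $\|\hat F-F_0\|_n/M_n([x,y])=o_p(1)$.
\end{proof}

\end{document}
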